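# Nearly Optimal Riemannian Geometries for On-Line Classification with Star-Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mistake bounds for gradient descent on a Riemannian manifold grow with the squared distance from the initial weight to the target. For every finite class $H$ of binary classifiers we determine, up to a factor $O(\sqrt{\log|H|})$, how small this distance can be made by choosing the manifold and the losses. The losses must be Lipschitz surrogates that are geodesically star-convex about the targets. Curvature and dimension are unrestricted. The optimal distance lies between $(1/\sigma-2)/6$ and $O(\sqrt{\log|H|}/\sigma)$, where $\sigma$ is a margin that also characterises distribution-independent statistical query learning. Each bound is attained, up to a constant, by some classes. In a suitable geometry the geodesic update with a constant learning rate makes $O(\sigma^{-2}\log|H|)$ mistakes on every realisable sequence. Link functions, which give Euclidean geometries, achieve only the ordinary margin complexity. For halfspaces on $\{0,1\}^k$ the distance is $2^{\Omega(k)}$ for every link function and $O(k^2)$ for a curved metric. The construction proves existence and is not computationally efficient.

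**Keywords:** on-line learning, mistake bounds, Riemannian geometry, link functions, statistical queries

## 1. Introduction

The subject of this paper is the geodesic form of on-line gradient descent,

$$w_{t+1}=\mathrm{Exp}_{w_t}\bigl(-\eta\,\mathrm{grad}\,L_t(w_t)\bigr). \tag{1}$$

The weight $w_t$ lies on a Riemannian manifold, $L_t$ is the loss on the current example and $\eta>0$ is the learning rate. In Euclidean space with a hinge loss, (1) is the perceptron, whose mistake bound is the squared distance to a target of unit margin (Novikoff, 1962).

Kivinen and Warmuth (1997) showed that the form of an update can express prior knowledge, and Mahony and Williamson (2001) proposed to encode such knowledge in a metric. Krakowski, Mahony, Williamson and Warmuth (n.d.) proved a relative loss bound for (1) in non-negative curvature. They also identified gradient descent through a link function with the case of a flat metric. They closed by asking which geometry best suits a given learning problem.

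Later work has largely taken the geometry as given. It includes rates on curved spaces (Zhang and Sra, 2016; Wang et al., 2021), hyperbolic perceptrons (Weber et al., 2020), and comparisons of reparameterised gradient descent with mirror descent (Amid and Warmuth, 2020; Ghai et al., 2022; Barakat et al., 2026). Ashlagi et al. (2026) study learnability with a margin in metric and Banach spaces. The best *Euclidean* representation of a class is well understood. It is measured by the margin complexity (Ben-David et al., 2002), which equals the inverse discrepancy up to a constant factor (Linial and Shraibman, 2009).

We prove the corresponding theorem for the best *Riemannian* representation. The analysis of Krakowski et al. uses convexity only through one inequality, along the geodesic from the current weight to the target. We take that inequality as a definition, and let $\mathrm{geo}(H)$ be the least radius of a representation of a finite class $H$ that satisfies it. The main result is

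$$\frac{1}{6\sigma(H)}-\frac13\;\le\;\mathrm{geo}(H)\;\le\;C\,\frac{\sqrt{\log(2|H|)}}{\sigma(H)}. \tag{2}$$

Here $\sigma(H)$ is the margin by which correctly labelled examples can be separated from the mean of randomly labelled ones. This quantity governs learning from statistical queries (Kearns, 1998), and is a Hilbert space version of the statistical dimension of Feldman (2017). Consequently, when instances and hypotheses have descriptions of polynomial length, a representation of polynomial radius exists exactly when polynomially many statistical queries of inverse polynomial tolerance suffice. For halfspaces, curvature improves exponentially on every link function.

Statistical queries have been connected with gradient methods before. They can simulate Euclidean convex optimisation (Feldman et al., 2017), and specially designed non-convex models can simulate them on independent samples (Abbe et al., 2021). Neither result gives a geometry in which the losses are star-convex, or a mistake bound for adversarial sequences. Constructing such a geometry is the main work of this paper.

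The result has three limits. First, the constructed losses are star-convex about the targets, and we do not claim that they are convex along all geodesics. Second, the manifold has dimension linear in the numbers of hypotheses and instances, and its curvature is not controlled. Third, the lower bound concerns the radius, which is what the geometric analysis certifies. It does not bound the mistakes of arbitrary algorithms.

Section 2 collects the geometric facts that we need. Section 3 defines geometric models, proves their mistake bound and states the main theorem. Sections 4 and 5 prove its two inequalities. Section 6 draws the consequences for link functions and statistical queries.

## 2. Riemannian Manifolds and Cometrics

This section fixes notation; Petersen (1998) gives the background. Manifolds are smooth, connected and finite dimensional. We specify a metric by its inverse, the *cometric* $G$. Thus $\mathrm{grad}\,F=G\,dF$ and $|dF|^2=G(dF,dF)$, and both expressions are linear in $G$. We use three standard facts.

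**(R1)** Let $\gamma\colon[0,1]\to\mathbf M$ be a minimising geodesic from $w$ to $p$. The upper right derivative of $\frac12\mathrm{dist}(\cdot,p)^2$ at $w$ in a direction $\xi$ is at most $-\langle\xi,\dot\gamma(0)\rangle$.

**(R2)** On an open set where $|dF|$ is constant, the integral curves of $\mathrm{grad}\,F$ are geodesics.

**(R3)** Let $V\ge0$ be smooth and proper, vanish only at $p$, and satisfy $|dV|^2=2V$. Then the metric is complete and $V=\frac12\mathrm{dist}(\cdot,p)^2$. Moreover, $-\mathrm{grad}\,V(w)$ is the initial velocity of a minimising geodesic $[0,1]\to\mathbf M$ from $w$ to $p$.

For (R3), note that $\sqrt{2V}$ is proper and 1-Lipschitz, and that its gradient lines descend to $p$ at unit speed.

We also need three smoothing devices.

- For $a>0$, let $\varphi_a$ be a smooth convex function that vanishes on $(-\infty,0]$ and equals $t-a$ for $t\ge2a$. Then $t-a\le\varphi_a(t)\le\max(t,0)$, $0\le\varphi_a'\le1$ and $\varphi_a(t)\le t\varphi_a'(t)$.
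- Let $\chi$ be smooth and non-increasing, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$, with $|\chi'|\le2$.
- The *regularised maximum* (*cf.* Demailly, 2012) is $\mathrm{rmax}_\omega(t)=\mathbb E\max_j(t_j+\xi_j)$, where the $\xi_j$ are independent, with a smooth even density supported in $(-\omega,\omega)$. It is smooth and lies between $\max t$ and $\max t+\omega$. Its partial derivatives form a probability vector supported on the *active* indices, those with $t_j>\max t-2\omega$. It equals $t_j$ when $j$ is the only active index.

## 3. Geometric Models of a Class

This section defines the geometries over which we optimise and shows that their radius bounds the number of mistakes.

### 3.1 Models and their radius

Let $X$ be a finite set and let $H\subseteq\{\pm1\}^X$ be non-empty. The set of examples is $I=X\times\{\pm1\}$. For $i=(x,y)$ we write $i\sim h$ if $h(x)=y$. A sequence or distribution of examples is *realisable* if some $h\in H$ has $i\sim h$ for all its examples.

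**Definition 1** *A* geometric model *of $H$ consists of a complete Riemannian manifold $\mathbf M$, targets $w_h\in\mathbf M$ for $h\in H$, and smooth losses $L_i\colon\mathbf M\to[0,\infty)$ for $i\in I$, such that:*

- *(G1) $|\mathrm{grad}\,L_i|\le1$;*
- *(G2) $L_{(x,+1)}+L_{(x,-1)}\ge1$ for every $x$;*
- *(G3) $L_i(w_h)=0$ whenever $i\sim h$;*
- *(G4) for every $w\in\mathbf M$ and $h\in H$ there is a minimising geodesic $\gamma\colon[0,1]\to\mathbf M$ from $w$ to $w_h$ with*
$$L_i(w_h)\ge L_i(w)+\langle\mathrm{grad}\,L_i(w),\dot\gamma(0)\rangle\quad\text{for all } i.$$

*Its* radius *is $\min_{w_0}\max_h\mathrm{dist}(w_0,w_h)$. The infimum of the radii of all models is $\mathrm{geo}(H)$.*

A weight predicts the label with the smaller loss, with ties going to $+1$. By (G2), each mistake has loss at least $1/2$. Condition (G4) is the first-order form of star-convexity (Nesterov and Polyak, 2006), and every geodesically convex loss satisfies it. The conditions are imposed at every point of $\mathbf M$, so that any initial weight is allowed.

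### 3.2 The mistake bound

The *geodesic perceptron* performs one step (1) after each mistake. Let $D=\max_h\mathrm{dist}(w_0,w_h)$. In non-negative curvature, the proof of Theorem 6 of Krakowski et al. with $\eta=1/2$ gives at most $4D^2$ mistakes on a realisable sequence. In arbitrary curvature, a bound of the same order holds after the model is enlarged.

**Proposition 2** *Fix a model and a point $w_0$. There are a complete metric, targets and losses on $\mathbf M'=\mathbf M\times\mathbb R^{|X|+1}$ that satisfy Definition 1, with the constants $\sqrt3$ in (G1) and $3/4$ in (G2), and have the following property. From a certain point within distance $3D+1$ of all targets, the geodesic perceptron with $\eta=1/8$ makes at most $16D^2$ mistakes on every realisable sequence.*

Rescaling the metric and the losses by absolute constants restores the normalisation of Definition 1.

**Proof** Denote the new coordinates by $v=((v_x)_{x\in X},v_*)$. For $i=(x,y)$ put $F_i=L_i(w)-yv_x$ and $L_i'=\varphi_{1/8}(F_i)$. The targets are $(w_h,0)$. The initial point has $w=w_0$, all $v_x=0$, and $v_*=2D+1$. To the product cometric add

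$$\sum_x\lambda_x\,\xi_x\otimes\xi_x,\qquad \xi_x=\frac{\partial}{\partial v_x}-\frac{v_x}{v_*}\frac{\partial}{\partial v_*}.$$

The smooth functions $\lambda_x\colon\mathbf M'\to[0,1]$ will be chosen below, with compact support in $\{v_*>0\}$.

The new metric is complete and no larger than the product metric. Since $\xi_x$ annihilates $|v|$, the map $(w,v)\mapsto(w,|v|)$ is still 1-Lipschitz. Hence minimising geodesics of the product that end at a target remain minimising geodesics. Condition (G4) therefore holds for $F_i$, and by convexity and monotonicity of $\varphi_{1/8}$ it holds for $L_i'$. Condition (G3) is immediate. The other two follow from $F_{(x,+1)}+F_{(x,-1)}\ge1$ and $|dF_i|^2=|dL_i|^2+1+\lambda_x$.

Consider first the algorithm that, after a mistake on $i=(x,y)$, follows for time $1/8$ the flow

$$\dot w=-\mathrm{grad}\,L_i,\qquad \dot v_x=y(1+\lambda),\qquad \dot v_*=-y\lambda v_x/v_*,\qquad\text{where }\lambda=1-|dL_i|^2. \tag{3}$$

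At a mistake $F_i\ge1/2$, and $\dot F_i=-2$ along (3), so $F_i\ge1/4$ on the whole arc. On a realisable sequence $yv_x\ge0$, so $L_i=F_i+yv_x\ge1/4$ there.

By (R1), (G3) and (G4), half the squared distance from $w$ to a consistent target decreases at rate at least $L_i$. The integral of the current loss over all arcs is thus at most $D^2/2$. Each mistake contributes at least $1/32$, which gives the bound $16D^2$.

The flow is well defined. Indeed, $\frac{d}{dt}v_x^2\le4L_i$ gives $\sum_xv_x^2\le2D^2$, and $|v|$ does not decrease, so $v_*\ge1$ throughout.

Only finitely many arcs occur over all realisable sequences. Let $K_i$ be the union of those belonging to example $i$. The compact sets $K_{(x,+1)}$ and $K_{(x,-1)}$ are disjoint: a common point would have $v_x=0$, so it would be the initial point of an arc of each kind, and its prediction would be wrong for both labels.

We may therefore choose $\lambda_x=1-|dL_{(x,y)}|^2$ near $K_{(x,y)}$ for both values of $y$. Near $K_i$, the flow (3) is then the gradient flow of $F_i$, and $|dF_i|^2=2$. By (R2) each arc is a geodesic. Since $\mathrm{grad}\,L_i'=\mathrm{grad}\,F_i$ on it, the arc is exactly one step (1). ■

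Each of these steps also satisfies $\mathrm{Exp}_{w_{t+1}}(\eta\,\mathrm{grad}\,L_i'(w_{t+1}))=w_t$, the equation of the implicit update.

### 3.3 The statistical margin

Call a matrix $N\in\mathbb R^{I\times H}$ *admissible* if

- $N_{ih}=\langle a_i,b_h\rangle$ for some Euclidean vectors $a_i,b_h$ of norm at most $1$, and
- $N_{ih}\le0$ whenever $i\sim h$.

The first condition defines the unit ball of the factorisation norm $\gamma_2$. The admissible matrices therefore form a compact convex set $\mathcal N$ containing $0$. For a distribution $\pi$ on $X$, let $\bar\pi(x,y)=\pi(x)/2$ be its version with random labels.

**Definition 3** *The* statistical margin *of $H$ is*
$$\sigma(H)=\min_\pi\ \max_{N\in\mathcal N}\ \min_{h\in H}\ \sum_i\bar\pi_iN_{ih}.$$

The features $a_i$ may depend on $\pi$, which distinguishes $\sigma$ from the ordinary margin. The matrix with entries $[i\not\sim h]/\sqrt{|H|}$ is admissible, where brackets denote an indicator. Hence $1/(2\sqrt{|H|})\le\sigma\le1$.

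**Theorem 4** *There is an absolute constant $C$ such that (2) holds for every finite class $H$. The upper bound is attained on a manifold diffeomorphic to a Euclidean space. Consequently $H$ has a model in which the geodesic perceptron, with a suitable initial point and an absolute constant learning rate, makes $O(\sigma(H)^{-2}\log(2|H|))$ mistakes on every realisable sequence.*

The last sentence follows from (2) and Proposition 2.

## 4. Lower Bound for Every Geometry

This section proves the left inequality of (2) by linearising a model at a centre of mass (Karcher, 1977).

**Proposition 5** *If $H$ has a model of radius $D$, then $\sigma(H)\ge1/(6D+2)$.*

**Proof** Let $w_0$ attain the radius, and fix distributions $\pi$ on $X$ and $\nu$ on $H$. By completeness, $\sum_h\nu_h\,\mathrm{dist}(\cdot,w_h)^2$ attains its minimum at some point $w$. The minimum is at most $D^2$. Hence one target is within distance $D$ of $w$, and all targets are within $3D$.

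Let $\xi_h$ be the initial velocity of the geodesic from $w$ to $w_h$ given by (G4). Minimality and (R1) give $\sum_h\nu_h\xi_h=0$. Put

$$N_{ih}=\frac{\min(L_i(w),1)+\langle\mathrm{grad}\,L_i(w),\xi_h\rangle}{1+3D}.$$

The two terms of the numerator have $\gamma_2$ norms at most $1$ and $3D$. By (G3) and (G4), $N_{ih}\le0$ for $i\sim h$. Thus $N$ is admissible, and (G2) gives

$$\bar\pi^{\mathrm T}N\nu=\frac{\sum_i\bar\pi_i\min(L_i(w),1)}{1+3D}\ge\frac1{2(1+3D)}.$$

The minimax theorem, applied to $N$ and $\nu$, finishes the proof. ■

## 5. Construction of a Nearly Optimal Geometry

This section proves the right inequality of (2). We first write down the losses, together with functions $V_h$ that are to become $\frac12\mathrm{dist}(\cdot,w_h)^2$. We then solve for the cometric. All requirements on it are linear, so local solutions can be joined by a partition of unity.

A weight has three parts $(z,u,r)$. The vector $r\in\mathbb R^I$ carries the main part of the losses. Motion towards $w_h$ will change it according to $\dot r\approx-r+Ne_h$, where $e_h$ is a coordinate vector and the admissible matrix $N$ varies from point to point. Admissibility makes the losses of consistent examples decay. A positive value of $\bar\pi^{\mathrm T}N$ keeps the two losses of an instance from vanishing together. The part $u$ allows these motions to be gradients, and the part $z$ allows the $V_h$ to be exact squared distances.

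### 5.1 Balanced admissible matrices

Put $s=\sigma(H)/8$. We need admissible matrices with control on both sides.

**Lemma 6** *For every distribution $\pi$ on $X$ and every $c\in\mathbb R^H$ there is $N\in\mathcal N$ such that every entry of $\bar\pi^{\mathrm T}N$ equals $s$ and $\|Nc\|_\infty\le16s\|c\|_1$.*

**Proof** By scaling, it suffices to obtain $\|Nc\|_\infty\le16s$ when $\|c\|_1\le1$. Suppose that this is impossible. Separation of compact convex sets gives $\nu\in\mathbb R^H$ and $\lambda\in\mathbb R^I$ with

$$\max_{N\in\mathcal N}\sum_{i,h}(\bar\pi_i\nu_h+\lambda_ic_h)N_{ih}<s\Bigl(\sum_h\nu_h-16\|\lambda\|_1\Bigr).$$

The left side is non-negative. We may therefore scale so that the positive entries of $\nu$ sum to $1$. Then $\|\lambda\|_1<1/16$, and the left side is less than $s$.

Let $H'$ consist of the $h$ with $\nu_h>0$ and $|c_h|\le2\nu_h$. Let $X'$ consist of the $x$ with $\pi(x)>0$ and $|\lambda_{(x,\pm1)}|\le\pi(x)/8$. Then $\nu(H')\ge1/2$ and $\pi(X')\ge1/2$.

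Choose $N'\in\mathcal N$ optimal in Definition 3 for $\pi$ conditioned on $X'$. For instances in $X'$ and hypotheses in $H'$ put

$$N_{ih}=\frac{N'_{ih}}{2\bigl(1+\lambda_ic_h/(\bar\pi_i\nu_h)\bigr)}=\sum_{k\ge0}2^{-k-1}\Bigl(\frac{-4\lambda_i}{\bar\pi_i}\Bigr)^kN'_{ih}\Bigl(\frac{c_h}{2\nu_h}\Bigr)^k,$$

and put $N_{ih}=0$ elsewhere. The first expression shows that $N$ has the required signs. The second exhibits it as a convex combination of matrices of $\gamma_2$ norm at most $1$. So $N$ is admissible. Its value in the maximum above is at least $\frac12\pi(X')\nu(H')\sigma\ge s$, a contradiction. ■

### 5.2 Potentials and losses

Let $n=|H|$. We may assume $n\ge2$, since a single point models a class of size one. Fix $h_0\in H$ and take

$$\mathbf M=\{(z,u,r)\in\mathbb R^H\times\mathbb R^H\times\mathbb R^I:\ u_{h_0}=0\},\qquad w_h=(e_h,0,0).$$

We use two small absolute constants: first $\kappa$ is chosen, and then $\varepsilon$. Constants implied by $O(\cdot)$ may depend on $\kappa$, but not on $\varepsilon$, the class or the point. Set

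$$B=4000,\quad A=4B^2,\quad\beta=\log(2n),\quad\delta=\kappa s,\quad\omega=\delta^2/16,\quad\alpha=\varepsilon^2/\beta,\quad\varphi=\varphi_\delta .$$

*Functions of $u$.* Let

$$\Omega(u)=\frac{30}{\beta}\log\Bigl(\frac1n\sum_h\cosh(\beta u_h)\Bigr).$$

This function is convex, with a non-degenerate minimum $0$ at the origin. It satisfies

$$\|\nabla\Omega\|_1\le30,\qquad \Omega\le u\cdot\nabla\Omega\le30\|u\|_\infty\le\Omega+30. \tag{4}$$

Define $\mu(u)\in\mathbb R^H$ by $\mu_h=\partial\Omega/\partial u_h$ for $h\ne h_0$ and $\sum_h\mu_h=1$. Then $\|\mu\|_1\le61$. The Hessian of $\Omega$ is $30\beta$ times the covariance of a random signed coordinate vector, so $\mu$ is $60\beta$-Lipschitz from $\ell_\infty$ to $\ell_1$.

*Functions of $r$.* Choose an even $q$ with $|I|^{1/q}\le2$. Put $\rho=\|r\|_q$ and

$$U(r)=\tfrac12\chi(2\rho/\delta)\,|r|^2/|I|+\tfrac12\bigl(1-\chi(2\rho/\delta)\bigr)\rho^2 .$$

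Then $U$ is smooth, is positive away from the origin, and is a positive definite quadratic near it. Direct differentiation gives

$$U\le\rho^2/2\ \text{ with equality for }\rho\ge\delta,\qquad r\cdot\nabla U\ge2U,\qquad\|\nabla U\|_1\le6\rho . \tag{5}$$

With $\bar r_x=(r_{(x,+1)}+r_{(x,-1)})/2$ and $\tau=\delta/\log|I|$, let

$$\Psi(r)=-\tau\log\sum_xe^{-\bar r_x/\tau}.$$

Its gradient is $\bar\pi$ for a distribution $\pi=\pi(r)$ on $X$, and

$$\Psi\le\min_x\bar r_x\le\bar\pi\cdot r\le\Psi+\delta. \tag{6}$$

For $v\in\mathbb R^H$ let $P_0(r,v)=\min_{N\in\mathcal N}\|r-Nv\|_\infty$. This is at most $\|r\|_\infty$ and is convex in $r$. It is 1-Lipschitz in $r$ for $\ell_\infty$ and in $v$ for $\ell_1$. Let $P$ be a mollification with $|P-P_0|\le\delta$. It retains the convexity and both Lipschitz bounds.

*The potentials.* Put $J=100|z|^2+\Omega/A$ and define three nested cut-offs,

$$\chi_1=\chi(J+U/A),\qquad\chi_2=\chi(J-2),\qquad\chi_3=\chi(J-4).$$

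Only $\chi_1$ depends on $r$. Let $W=\mathrm{rmax}_\omega(W_0,W_1,W_2)$, where

$$\begin{aligned}
W_0&=U-B^2s^2\chi_2,\\
W_1&=\tfrac18\,\varphi\bigl(P(r,\chi_2\mu)-2\delta\bigr)^2-2\omega,\\
W_2&=\tfrac18\,\varphi\bigl(s\chi_2-\Psi-2\delta\bigr)^2-2\omega .
\end{aligned}$$

If $\chi_2=0$, both arguments of $\varphi$ are at most $\rho-\delta$. If $\rho\ge3Bs$, both are at most $4\rho/3$. In either case $W_1,W_2\le W_0-2\omega$. Hence

$$W=W_0\quad\text{if }\chi_2=0\text{ or }\rho\ge3Bs. \tag{7}$$

Thus $W_1$ and $W_2$ matter only where $\rho=O(s)$. The chain rule now gives, on all of $\mathbf M$,

$$|W-U|=O(s^2),\quad\|\partial_rW\|_1=O(\rho+s),\quad|\partial_zW|=O(s),\quad\|\partial_uW\|_1=O(\beta s). \tag{8}$$

Define

$$V_h=\tfrac12|z-e_h|^2+\varepsilon\,(\Omega-\chi_3u_h)+\alpha W. \tag{9}$$

Where $J>6$, this equals $\frac12|z-e_h|^2+\varepsilon\Omega+\alpha U$. Where $J\le6$, we have $|z|<1/4$ and $\|u\|_\infty=O(1)$, and $V_h$ differs from that expression by $O(\varepsilon)$. So $V_h$ is smooth, proper and non-negative, and vanishes only at $w_h$.

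*The losses.* Put $E=\sqrt{\Omega+U}$ and $Z_i=(\sum_{h\not\sim i}z_h^2)^{1/2}$. For each example $i$ define

$$F_1=r_i-10\delta,\qquad F_2=100\delta\chi_1-\Psi-10\delta,\qquad F_3=E-B,\qquad F_4=Z_i-\tfrac1{100},$$

$$L_i=\sum_{k=1}^4\varphi(F_k)+10\,\varphi\bigl(Z_i-\tfrac12\bigr). \tag{10}$$

These losses are smooth and non-negative.

**Lemma 7** *We have $L_i(w_h)=0$ for $i\sim h$ and $L_i(w_h)\ge4$ for $i\not\sim h$. Also $L_{(x,+1)}+L_{(x,-1)}\ge\delta$ everywhere.*

**Proof** At $w_h$ the functions $F_1,F_2,F_3$ are negative and $Z_i=[i\not\sim h]$. This gives the first two claims.

If $\chi_1=1$, take the label of $x$ with the larger $r_i$. By (6), $F_1+F_2\ge80\delta$, so $L_i\ge78\delta$. If $\chi_1<1$, then $|z|^2>1/200$ or $E^2>A/2$. In the first case one of the two labels has $Z_i>1/20$. In the second case $F_3>1$. Either way that loss is at least $\delta$. ■

### 5.3 The cometric

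Given a cometric $G$, write $Y_hF=G(dF,dV_h)$ for the derivative of $F$ along $\mathrm{grad}\,V_h$.

**Proposition 8** *Every point of $\mathbf M$ has a neighbourhood with a smooth cometric such that, for all $i$ and $h$,*

$$|dV_h|^2=2V_h,\qquad|dL_i|^2=O(1/\alpha),\qquad Y_hL_i\ge L_i-L_i(w_h). \tag{11}$$

**Proof** We use two auxiliary cometrics, $G_\Omega$ on the $u$ coordinates and $G_U$ on the $r$ coordinates, with $G_\Omega(d\Omega,d\Omega)=2\Omega$ and $G_U(dU,dU)=2U$. Near the origin they exist by the Morse lemma. Elsewhere there are no critical points, so one can rescale the identity. A partition of unity joins these choices.

For $\rho\ge2\delta$ we take specifically $G_U=r\otimes r/\rho^2+\Pi$, where $\Pi$ is the orthogonal projection onto $(\nabla U)^\perp$. There $G_U\,dU=r$, and the entries of $G_U$ are at most $2$ in absolute value.

We shall verify the following condition for the terms of (10):

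$$F_k\ge0\quad\Longrightarrow\quad|dF_k|^2=O(1/\alpha)\ \text{ and }\ Y_hF_k>F_k-[i\not\sim h]. \tag{12}$$

**Step 1: points with $J>6$.** On this open set take $G=\mathrm{Id}\oplus G_\Omega/\varepsilon\oplus G_U/\alpha$. Then $|dV_h|^2=2V_h$, $Y_hz=z-e_h$, $Y_hE=E$ and $|dE|^2\le1/\alpha$.

If $F_1\ge0$ or $F_2\ge0$, then $\rho\ge9\delta$, and so $Y_hr=r$. By (6), condition (12) follows for $k=1,2,3$, even without the indicator. Hence $Y_h\varphi(F_k)\ge\varphi(F_k)$ for these $k$.

The remaining terms of $L_i$ form a convex, 11-Lipschitz function $f(z)$ with $f(e_h)=L_i(w_h)$. Convexity gives $Y_hf\ge f-f(e_h)$. This proves (11).

**Step 2: reduction for points with $J\le6$.** Fix such a point. It is enough to arrange $|dV_h|^2=2V_h$ nearby and to verify (12) at the point itself. Indeed, the strict inequalities persist nearby, and they give $Y_h\varphi(F_k)\ge\varphi(F_k)-[i\not\sim h]$. The last term of (10) vanishes nearby, so Lemma 7 then yields (11).

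We take $G=\mathrm{diag}(\Lambda)\oplus G'$, where $\Lambda\in\mathbb R^H$ acts on $z$ and $G'$ acts on $(u,r)$. We shall choose a smooth $G'$ such that, at the point,

$$G'(dV_h,dV_h)=2\alpha U+O(\varepsilon)\quad\text{for all }h. \tag{13}$$

The equations $|dV_h|^2=2V_h$ are then the linear system

$$\sum_{h'}\Lambda_{h'}\Bigl(\frac{\partial V_h}{\partial z_{h'}}\Bigr)^2=2V_h-G'(dV_h,dV_h),\qquad h\in H.$$

We have $|\partial_zV_h-(z-e_h)|=O(\varepsilon)$ and $|z|<1/4$. So each row of the system has diagonal entry at least $1/2$ and off-diagonal sum at most $1/10$. Its inverse therefore has $\ell_\infty$ operator norm at most $5/2$.

Both the row sum and the right side equal $|z-e_h|^2+O(\varepsilon)$. Hence the solution is smooth near the point, and $\Lambda_h=1+O(\varepsilon)$. In particular $|Y_hz-(z-e_h)|=O(\varepsilon)$. Thus $Y_hZ_i\ge Z_i-[i\not\sim h]-O(\varepsilon)$, which proves (12) for $F_4$.

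It suffices to give a positive semidefinite $G'$. Adding a sufficiently small multiple of the identity preserves (12) and (13).

In both remaining cases $G'$ contains the term $u\otimes u/\varepsilon$. This term contributes $O(\varepsilon)$ to (13) and $O(1/\varepsilon)$ to $|d\Omega|^2$. Since $\Omega\le6A$, (4) gives $|u\cdot\partial_u\chi_3|\le14$. By (4) and (8), for small $\varepsilon$,

$$\varepsilon^{-1}\,u\cdot\partial_uV_h\ge\Omega-15\|u\|_\infty-1\ge\Omega/2-16 .$$

Multiplying by $u\cdot\nabla\Omega\in[\Omega,\Omega+30]$ shows that the term contributes at least $2\Omega-1200$ to $Y_h\Omega$. In both cases we shall obtain

$$Y_h\Omega\ge2\Omega-6000,\qquad Y_hU\ge2U-12\rho. \tag{14}$$

If $E\ge1$, then $\rho\le2E$, and (14) gives $Y_hE\ge E-3012>F_3$. So (14) supplies the second inequality of (12) for $F_3$.

**Step 3: points with $J\le6$, and with $J>4$ or $U>2A$.** Near such a point $\chi_1=0$, and $W=W_0$ by (7). Hence $\partial_rV_h=\alpha\,dU$. Take

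$$G'=(u\otimes u/\varepsilon)\oplus G_U/\alpha .$$

Then (13) and (14) hold, and $|dE|^2=O(1/\alpha)$ where $E\ge1$. The terms $F_1$ and $F_2$ are treated exactly as in Step 1.

**Step 4: points with $J\le4$ and $U\le2A$.** Here $\rho=O(1)$, and $\chi_3=1$ nearby. All quantities below are evaluated at the point, and $G'$ will have constant coefficients.

Define $c\in\mathbb R^H$ by $c_h=\partial(\Omega+\alpha W/\varepsilon)/\partial u_h$ for $h\ne h_0$ and $\sum_hc_h=1$. For a tangent vector $(\dot u,\dot r)$,

$$dV_h(\dot u,\dot r)=\varepsilon\,(c\cdot\dot u-\dot u_h)+\alpha\,\partial_rW\cdot\dot r. \tag{15}$$

By (8), $\|c-\mu\|_1=O(\alpha\beta s/\varepsilon)=O(\varepsilon s)\le\delta$. In particular $\|c\|_1\le62$. This estimate is the reason for the factor $1/\beta$ in $\alpha$.

Let $N_{ih}=\langle a_i,b_h\rangle$ be an admissible matrix, to be chosen below. Define a linear map $T$ from the space containing the $a_i$ and $b_h$ to the $(u,r)$ directions by

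$$T\xi=-\varepsilon^{-1/2}\Bigl(\bigl(\langle b_h-b_{h_0},\xi\rangle\bigr)_h,\ \bigl(\chi_2\langle a_i,\xi\rangle\bigr)_i\Bigr).$$

Put $\bar b=\sum_hc_hb_h$ and $\bar a=\sum_i(\partial W/\partial r_i)\,a_i$. By (15),

$$T^{\mathrm T}dV_h=\varepsilon^{1/2}(b_h-\bar b)-\alpha\varepsilon^{-1/2}\chi_2\,\bar a,\qquad T^{\mathrm T}dr_i=-\varepsilon^{-1/2}\chi_2\,a_i .$$

Thus $|T^{\mathrm T}dV_h|\le64\sqrt\varepsilon$, and (4) gives $|T^{\mathrm T}d\Omega|\le60/\sqrt\varepsilon$. The form $TT^{\mathrm T}$ therefore contributes $O(\varepsilon)$ to (13), and at most $3840$ in absolute value to $Y_h\Omega$. Its contribution to $Y_hr$ is

$$\chi_2\,(Nc-Ne_h)+\zeta,\qquad\text{where }\zeta_i=(\alpha/\varepsilon)\chi_2^2\langle a_i,\bar a\rangle . \tag{16}$$

The vector $\zeta$ does not depend on $h$, and $\|\zeta\|_\infty=O(\varepsilon(\rho+s))$.

We take $G'=u\otimes u/\varepsilon+TT^{\mathrm T}+G''$. The form $G''$ will act on $r$ alone, have entries $O(1/\alpha)$ and contribute $O(\alpha)$ to (13). We choose $N$ and $G''$ so that

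$$\|Y_hr-(r-\chi_2Ne_h)\|_\infty\le9\delta\quad\text{for all }h. \tag{17}$$

*Case (a): $W\le\delta^2$.* Each $W_j$ is at most $\delta^2$. It follows that

$$\rho=O(s),\qquad P_0(r,\chi_2\mu)\le7\delta,\qquad s\chi_2-\Psi\le6\delta .$$

Choose $N$ with $\|r-\chi_2N\mu\|_\infty\le7\delta$, and take $G''=0$. Since $\|c-\mu\|_1\le\delta$ and $\|\zeta\|_\infty\le\delta$, (16) gives (17). Moreover $100\delta\chi_1\le s\chi_2$, so $F_2<0$ in this case.

*Case (b): $W>\delta^2$.* Take $N$ from Lemma 6 for $\pi(r)$ and $c$, and put $r^*=\chi_2Nc$. Then $\|r^*\|_q\le Bs\chi_2/2$ and $\bar\pi\cdot r^*=s\chi_2$. Every active index $j$ has $W_j\ge W-3\omega\ge W/2$. We claim that each active index satisfies

$$\partial_rW_j\cdot(r-r^*)\ge W_j. \tag{18}$$

- For $j=0$, the inequality $W_0>\delta^2/2$ gives $\rho>\delta$ and $\rho\ge Bs\chi_2\ge2\|r^*\|_q$. The left side of (18) is then at least $\rho^2-\rho\|r^*\|_q\ge U\ge W_0$.
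- For $j=1$, the function $W_1+2\omega$ is convex in $r$. It vanishes at $r^*$, because $P(r^*,\chi_2\mu)\le\|c-\mu\|_1+\delta\le2\delta$. This gives (18).
- For $j=2$, put $t=s\chi_2-\Psi-2\delta$. By (6), $\partial_rt\cdot(r-r^*)=s\chi_2-\bar\pi\cdot r\ge t$. The left side of (18) is thus at least $\frac14\varphi(t)\varphi'(t)\,t\ge\frac14\varphi(t)^2\ge W_2$.

Averaging over the active indices gives $\partial_rW\cdot(r-r^*)\ge W/2$.

Since $W>\kappa^2s^2$ and $U\le W+B^2s^2$, we have $\rho+s=O(\sqrt W)$. Put $m=r-r^*-\zeta$. Then $\|m\|_\infty=O(\sqrt W)$ and $\partial_rW\cdot\zeta=O(\varepsilon W)$, so $\partial_rW\cdot m\ge W/4$. Define

$$G''=\frac{m\otimes m}{\alpha\,\partial_rW\cdot m}.$$

This is the usual device for making a vector field with a strict Lyapunov function into a gradient (*cf.* Bárta et al., 2012). The entries of $G''$ are $O(1/\alpha)$. It contributes $\alpha\,\partial_rW\cdot m=O(\alpha)$ to (13), and exactly $m$ to $Y_hr$. Together with (16) this gives $Y_hr=r-\chi_2Ne_h$, so (17) holds with no error.

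*Verification in both cases.* Equation (13) holds because $\alpha U=O(\varepsilon)$. The differentials $dr_i$, $d\Omega$, $dU$ and $d|z|^2$ have squared norms $O(1/\alpha)$, which gives the norm bounds in (12). The estimate for $Y_h\Omega$ in (14) follows from the two contributions computed above. The estimate for $Y_hU$ follows from (5) and (17). This settles $F_3$.

Since $N_{ih}\le[i\not\sim h]$, (17) gives $Y_hF_1\ge r_i-9\delta-[i\not\sim h]$. This settles $F_1$.

The term $F_2$ matters only in case (b). There, by (6),

$$Y_hF_2=100\delta\,Y_h\chi_1-\bar\pi\cdot r+s\chi_2\ \ge\ F_2+9\delta+s\chi_2-100\delta\bigl(\chi_1+|Y_h\chi_1|\bigr).$$

If $\chi_2<1$, then $\chi_1$ vanishes near the point, and $Y_hF_2>F_2$. Suppose that $\chi_2=1$. Once $\varepsilon$ is small, the formulas above bound $|Y_hz|$, $|Y_h\Omega|$ and $|Y_hU|$ in terms of $A$ alone. So $|Y_h\chi_1|\le C_0$ for a constant $C_0$ independent of $\kappa$. The choice $\kappa=1/(100(1+C_0))$ gives $Y_hF_2>F_2$. This proves (12) in all cases. ■

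**Proof of Theorem 4** The lower bound is Proposition 5. For the upper bound, join the cometrics of Proposition 8 by a partition of unity. The conditions (11) are pointwise linear in the cometric, so they hold on all of $\mathbf M$.

By (R3), the resulting metric is complete, $V_h=\frac12\mathrm{dist}(\cdot,w_h)^2$, and the last inequality in (11) is (G4). At the origin $V_h\le1$, so the radius is at most $\sqrt2$.

Divide the losses by $\delta$. Lemma 7 then gives (G2) and (G3). Multiply all lengths by $O(1/(\delta\sqrt\alpha))$ to obtain (G1). Neither operation affects (G4). The radius becomes $O(\sqrt\beta/(\varepsilon\kappa s))$. Since $\kappa$ and $\varepsilon$ are absolute constants, this is the bound in (2). ■

## 6. Link Functions and Statistical Queries

This section compares the optimal geometry with the optimal link function, and identifies the classes that have models of polynomial radius.

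### 6.1 The best link function

In the sense of Krakowski et al., a link function is a diffeomorphism $\mathbf M\to\mathbb R^d$ in whose coordinates one runs ordinary gradient descent. They show that this is (1) for the metric that makes the link an isometry. Let $\mathrm{flat}(H)$ be the infimum of the radii of models isometric to a Euclidean space.

The *margin complexity* $\mathrm{mc}(H)$ is the least $m$ for which there are vectors $a_x,b_h$ of norm at most $1$ with $h(x)\langle a_x,b_h\rangle\ge1/m$ for all $x$ and $h$.

**Proposition 9** *For every finite class, $\mathrm{flat}(H)\le\mathrm{mc}(H)\le4\,\mathrm{flat}(H)+2$.*

**Proof** For the first inequality take $w_h=\mathrm{mc}(H)\,b_h$ and $L_{(x,y)}(w)=\varphi_{1/2}(1-y\langle a_x,w\rangle)$.

For the second, consider a Euclidean model with $|w_h|\le D$, and put $D'=\max(D,1/2)$. Averaging (G4) shows that $L_i$ vanishes on the convex hull of $\{w_h:i\sim h\}$. By (G1) and (G2), the two hulls belonging to an instance $x$ are at distance at least $1$, unless one is empty. In either case there are $|a_x|\le1$ and $|t_x|\le D'$ with $h(x)(\langle a_x,w_h\rangle-t_x)\ge1/2$ for all $h$. The vectors $(a_x,-t_x/D')/\sqrt2$ and $(w_h/D',1)/\sqrt2$ have margin at least $1/(4D')$. ■

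The statistical margin, in contrast, is controlled by the dimension of a linear representation, however small its ordinary margin.

**Corollary 10** *Let $H$ be a class on a finite set $X\subset\mathbb R^d$, with $h(x)=\mathrm{sign}\langle x,v_h\rangle$ and all these inner products non-zero. Then $\sigma(H)\ge1/(2d)$, and so $\mathrm{geo}(H)=O(d\sqrt{\log(2|H|)})$.*

**Proof** We use the following theorem of Forster (2002). Given a finite family of at least $d$ vectors in $\mathbb R^d$, every $d$ of which are independent, there is an invertible linear map $S$ such that the normalised images $p$ have average $pp^{\mathrm T}$ equal to $\mathrm{Id}/d$.

By continuity it suffices to treat rational $\pi$. Replace each $x$ by a number of copies proportional to $\pi(x)$, at least $d$ in total. Perturb the copies into general position without changing any sign, and apply the theorem.

Let $b_h$ be the normalisation of $S^{-\mathrm T}v_h$. Define $N_{(x,y),h}$ as the average, over the copies of $x$, of

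$$\tfrac12\bigl(\langle p,b_h\rangle^2-y\langle p,b_h\rangle\bigr),$$

and as $0$ if $\pi(x)=0$. This matrix has $\gamma_2$ norm at most $1$, since $\langle p,b\rangle^2=\langle p\otimes p,b\otimes b\rangle$. If $y=h(x)$, then $y\langle p,b_h\rangle=|\langle p,b_h\rangle|$, so the entry is non-positive. Every entry of $\bar\pi^{\mathrm T}N$ equals $1/(2d)$. ■

**Example 1 (Boolean halfspaces)** Let $H$ be the class of all linear threshold functions on $\{0,1\}^k$. Here $d=k+1$ and $\log|H|=O(k^2)$. Sherstov (2021, Theorem 1.2) gives a subclass whose sign matrix has discrepancy $2^{-\Omega(k)}$. Margin complexity is within a constant factor of inverse discrepancy (Linial and Shraibman, 2009). Therefore

$$\mathrm{geo}(H)=O(k^2),\qquad\mathrm{flat}(H)=2^{\Omega(k)}.$$

In a suitable curved geometry, the geodesic perceptron learns every Boolean halfspace with $O(k^4)$ mistakes. For every link function, in any dimension, the radius is exponential. ▷

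The next two examples show that neither side of (2) can be improved by more than a constant factor for all classes.

**Example 2 (Thresholds)** For $n$ distinct thresholds on a line, Corollary 10 gives $\sigma\ge1/4$. Binary search forces every deterministic learner to make $\lfloor\log_2n\rfloor$ mistakes (Littlestone, 1988). By Proposition 2, $16\,\mathrm{geo}(H)^2\ge\lfloor\log_2n\rfloor$. So $\mathrm{geo}(H)=\Theta(\sqrt{\log n}/\sigma)$. ▷

**Example 3 (Parities)** Let $H$ consist of the $n=2^k$ parities on $\{0,1\}^k$, and let $x$, $y$ and $h$ be uniform. An admissible $N$ has $\mathbb E[(1+yh(x))N_{ih}]\le0$. By Parseval's identity,

$$\mathbb E\,N_{ih}\le\mathbb E_x\bigl|\mathbb E_h\,h(x)b_h\bigr|\le n^{-1/2}.$$

Thus $\sigma\le n^{-1/2}$. Coordinate vectors $b_h=e_h$ give $\mathrm{mc}(H)\le\sqrt n$. Hence $\mathrm{geo}(H)=\Theta(1/\sigma)=\Theta(2^{k/2})$, although Gaussian elimination makes at most $k$ mistakes. ▷

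### 6.2 Statistical queries

A statistical query algorithm asks for means of functions $f\colon I\to[-1,1]$ under an unknown realisable distribution $Q$. It receives answers accurate to within a tolerance $\tau$. It *learns $H$ to error $\epsilon$* if, for every such $Q$ and all valid answers, it outputs a classifier of error at most $\epsilon$ with probability at least $2/3$. Running time is not counted.

The next statement adapts the characterisation of Feldman (2017) to $\sigma$. The multiplicative weights argument in its proof is his.

**Proposition 11** *(a) If $m\ge1$ queries of tolerance $\tau\le1/2$ learn $H$ to error $1/4$, then $1/\sigma=O(\sqrt m/\tau)$.*

*(b) For $0<\epsilon<1$, the class $H$ can be learned to error $\epsilon$ with $O((\epsilon\sigma)^{-4}\log|I|)$ queries of tolerance $(\epsilon\sigma)^2/512$.*

**Proof** (a) Fix $\pi$ and answer every query with its mean under $\bar\pi$. Let $f_1,\dots,f_m$ be the resulting random queries, and let $f_{m+1}(x,y)$ be $y$ times the output classifier at $x$. Regard

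$$a_i=\bigl(f_j(i)-\mathbb E_{\bar\pi}f_j\bigr)_{j\le m+1}$$

as a vector in $L^2$ of the algorithm's randomness. Then $|a_i|\le2\sqrt{m+1}$ and $\mathbb E_{\bar\pi}a_i=0$.

For realisable $Q$, with probability at least $2/3$ either some answer is invalid for $Q$ or $\mathbb E_Qf_{m+1}\ge1/2$. Hence $|\mathbb E_Qa_i|\ge\tau/2$. For each $h$, separating the convex hull of $\{a_i:i\sim h\}$ from the origin gives a unit vector $b_h$ with $\langle a_i,b_h\rangle\ge\tau/2$ for $i\sim h$. The matrix

$$N_{ih}=\frac{\tau/2-\langle a_i,b_h\rangle}{\tau/2+2\sqrt{m+1}}$$

is admissible and proves the bound.

(b) Put $g=(\epsilon\sigma)^2/128$, so that the tolerance is $g/4$. Maintain a distribution $p$ on $I$, initially uniform. In each round, query the error of the majority classifier of $p$, and stop if the answer is at most $7\epsilon/8$.

Otherwise the error under $Q$ exceeds $3\epsilon/4$. Let $e=\sum_x\min_yp(x,y)$ be the error under $p$. If $e\le\epsilon/2$, the means of this query under $p$ and $Q$ differ by at least $g$.

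If $e>\epsilon/2$, take an optimal $N_{ih}=\langle a_i,b_h\rangle$ for $\pi(x)=\min_yp(x,y)/e$. Put $a_i'=a_i\min_yp(x,y)/p_i$. For $h$ consistent with $Q$,

$$\mathbb E_p\langle a_i',b_h\rangle\ge\epsilon\sigma,\qquad\mathbb E_Q\langle a_i',b_h\rangle\le0 .$$

So the two means of $a_i'$ are at least $\epsilon\sigma$ apart. Let $\xi$ be a vector of random signs. By the Paley–Zygmund inequality, the two means of $\langle\xi,a_i'\rangle$ differ by at least $\epsilon\sigma/2$ with probability at least $3/16$.

Clipping this function at $\pm32/(\epsilon\sigma)$ changes the difference by at most $\epsilon\sigma/64$ in expectation. By Markov's inequality, the clipped and normalised function is, with probability at least $1/8$, a query whose two means differ by at least $g$.

Whenever the answer to a query $f$ differs from $\mathbb E_pf$ by at least $3g/4$, multiply $p$ by $e^{\pm gf/2}$, with the sign of that difference, and normalise. By Hoeffding's lemma this lowers $\mathrm{KL}(Q\|p)$ by at least $g^2/8$. There are thus at most $8g^{-2}\log|I|$ updates. Every round that does not stop produces one with probability at least $1/8$. Markov's inequality bounds the number of rounds. ■

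Theorem 4 and Proposition 11 give the following characterisation.

**Corollary 12** *Let $H_k$ be classes on sets $X_k$, with $\log|H_k|$ and $\log|X_k|$ bounded by a polynomial in $k$. Then $\mathrm{geo}(H_k)$ is polynomially bounded if and only if $H_k$ can be learned to error $1/4$ with polynomially many statistical queries of inverse polynomial tolerance. More precisely, $m\ge1$ queries of tolerance $\tau\le1/2$ yield a geodesic perceptron with $O(m\tau^{-2}\log(2|H_k|))$ mistakes on every realisable sequence.*

For comparison, Daniely and Feldman (2019) show that polynomial learnability from *non-adaptive* queries forces polynomial margin complexity, for classes closed under negation. For such classes a link function already suffices. Curved metrics also cover the classes that need adaptive queries.

## 7. Conclusion

For finite binary classes and losses that are star-convex about the targets, we have determined the best radius of a Riemannian model up to a factor $O(\sqrt{\log|H|})$. The best link function is governed by the ordinary margin, and the best metric by the statistical margin. The two differ exponentially for halfspaces, while for parities no metric helps by more than a constant factor.

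The lower bound also applies to geodesically convex losses and to manifolds whose curvature has one sign. We do not know whether the upper bound survives either restriction. It also remains open whether halfspaces have a model of polynomial radius and polynomial dimension in which the update can be computed efficiently.

## References

E. Abbe, P. Kamath, E. Malach, C. Sandon, and N. Srebro. On the power of differentiable learning versus PAC and SQ learning. In *NeurIPS*, 2021.

E. Amid and M. K. Warmuth. Reparameterizing mirror descent as gradient descent. In *NeurIPS*, 2020.

Y. Ashlagi, R. Livni, S. Moran, and T. Waknine. Margin in abstract spaces. arXiv:2603.07221, 2026.

A. Barakat, A. Kontogiannis, V. Pollatos, I. Panageas, and A. Varvitsiotis. Online learning on hidden-convex losses via algorithmic equivalence: Optimal regret, geometric barrier, and bandit feedback. arXiv:2605.26373, 2026.

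T. Bárta, R. Chill, and E. Fašangová. Every ordinary differential equation with a strict Lyapunov function is a gradient system. *Monatshefte für Mathematik*, 166, 2012.

S. Ben-David, N. Eiron, and H. U. Simon. Limitations of learning via embeddings in Euclidean half spaces. *Journal of Machine Learning Research*, 3, 2002.

A. Daniely and V. Feldman. Locally private learning without interaction requires separation. In *NeurIPS*, 2019.

J.-P. Demailly. *Complex Analytic and Differential Geometry*. Online book, 2012.

V. Feldman. A general characterization of the statistical query complexity. In *COLT*, 2017.

V. Feldman, C. Guzmán, and S. Vempala. Statistical query algorithms for mean vector estimation and stochastic convex optimization. In *SODA*, 2017.

J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65, 2002.

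U. Ghai, Z. Lu, and E. Hazan. Non-convex online learning via algorithmic equivalence. In *NeurIPS*, 2022.

H. Karcher. Riemannian center of mass and mollifier smoothing. *Communications on Pure and Applied Mathematics*, 30, 1977.

M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45, 1998.

J. Kivinen and M. K. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*, 132, 1997.

K. A. Krakowski, R. E. Mahony, R. C. Williamson, and M. K. Warmuth. A geometric view of non-linear on-line stochastic gradient descent. Manuscript, n.d.

N. Linial and A. Shraibman. Learning complexity vs communication complexity. *Combinatorics, Probability and Computing*, 18, 2009.

N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2, 1988.

R. E. Mahony and R. C. Williamson. Prior knowledge and preferential structures in gradient descent learning algorithms. *Journal of Machine Learning Research*, 1, 2001.

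Y. Nesterov and B. T. Polyak. Cubic regularization of Newton method and its global performance. *Mathematical Programming*, 108, 2006.

A. B. J. Novikoff. On convergence proofs on perceptrons. In *Symposium on the Mathematical Theory of Automata*, 1962.

P. Petersen. *Riemannian Geometry*. Springer, 1998.

A. A. Sherstov. The hardest halfspace. *Computational Complexity*, 30, 2021. arXiv:1902.01765.

X. Wang, Z. Tu, Y. Hong, Y. Wu, and G. Shi. No-regret online learning over Riemannian manifolds. In *NeurIPS*, 2021.

M. Weber, M. Zaheer, A. S. Rawat, A. Menon, and S. Kumar. Robust large-margin learning in hyperbolic space. In *NeurIPS*, 2020.

H. Zhang and S. Sra. First-order methods for geodesically convex optimization. In *COLT*, 2016.
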